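\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}

\title{The Variance Envelope: Sharp Local Regret for\\ Generalized Linear Bandits with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized linear bandits whose $d$-dimensional features depend, through a known map, on the last $M$ actions. \citet{liujia} showed that in the worst case memory adds a term to the regret and leaves the $\sqrt T$ term unchanged. Their $\sqrt T$ term carries the largest reward variance in the model, whereas without memory the variance at the optimum suffices. We determine how far their bound can be localized. Let $g$ be the optimal long-run average reward and $V$ the variance function of the reward family. We define an envelope $V_M$, which increases from $V$ at $M=0$ to the least concave majorant of $V$ as $M\to\infty$. We prove that the minimax regret at level $g$ is $(c_\star+o(1))\,d\sqrt{V_M(g)T}$ as $T\to\infty$ and then $d\to\infty$, where $c_\star$ is a universal constant. Memory therefore leaves the leading term unchanged at every level if and only if $V$ is concave, as it is for Gaussian, Bernoulli and Poisson rewards. For exponential rewards with a wide enough range of means, the multiplicative memory--horizon coupling is unavoidable: every policy incurs regret $\Omega(d\sqrt{MT})$ on instances with $g\le3$ once $T>Md^2$. We also show that the algorithm of Liu and Jia, unchanged, attains the new rate up to logarithmic factors.
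\end{abstract}

\section{Introduction}

Generalized linear bandits \citep{filippi} model clicks, counts and waiting times by an exponential family whose natural parameter is linear in the features of the action. In such a family the variance is a function $V$ of the mean. If the best action has mean $g$, optimistic algorithms have leading regret term $\widetilde O(d\sqrt{V(g)T})$ \citep{abeille,lee,liu24}. The variance at other means can be far larger, but it affects only lower-order terms.

Recent work lets the features depend on the preceding $M$ actions. \citet{clerici} introduced the linear model. \citet{ann} extended it to generalized linear bandits with memory (GLBM), with a regret bound containing a $\sqrt{MT}$ term. \citet{liujia} removed that term by planning over memory states. Their algorithm, RSM-GLMUCB, has regret
\begin{equation}\label{eq:source}
\widetilde O\big(d(M+1)\Delta_\mu+d\sqrt{V_{\max}T}+d^2\kappa v\rho^2\Delta_\mu\big),
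\end{equation}
where $V_{\max}$ is the largest variance in the model and the other constants describe the link function. They proved that the first two terms are optimal in the worst case, up to logarithmic factors, and concluded that the cost of memory is additive. However, (\ref{eq:source}) does not recover the local rate $d\sqrt{V(g)T}$ even when $M=0$.

Memory creates an obstacle to such a local rate. A good learner must earn about $g$ on average, but its individual rewards may have very different means. Consider exponential rewards, for which $V(m)=m^2$; Liu and Jia use this family to model semantic caching. If $M$ rounds of mean close to zero prepare one round of mean $(M+1)g$, then the average mean is $g$ and the average variance is $(M+1)g^2$. Finite memory also limits this unevenness. Any stretch of rounds can be replayed after $M$ rounds of preparation, so no stretch can run far ahead of the optimal average. This leads to the following question.
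\begin{quote}
\emph{Which variance governs the regret of GLBM at a given optimal reward level, and is the cost of memory still additive there?}
\end{quote}

We show that the replay constraint is the only one that matters. Our results are the following; Table~\ref{tab:compare} compares them with earlier bounds.
\begin{itemize}
\item \textbf{We introduce the variance envelope $V_M(g)$ and prove upper bounds in terms of it.} It is the largest average variance compatible with the replay constraint. Theorem~\ref{thm:finite} replaces $V_{\max}$ in (\ref{eq:source}) by $V_M(g)$ for the same algorithm. Theorem~\ref{thm:upper} removes the logarithmic factors: Algorithm~\ref{alg} has regret at most $(c_d+o(1))\sqrt{V_M(g)T}$, where $c_d$ is the minimax constant of a memoryless Gaussian linear bandit.

\item \textbf{We prove a lower bound with an asymptotically matching constant.} By Theorem~\ref{thm:lower}, no policy can guarantee less than $(c_{d-1}-o(1))\sqrt{V_M(g)T}$. We also show that $c_d/d$ converges. In high dimension, memory thus multiplies the minimax regret by exactly $\sqrt{V_M(g)/V(g)}$.

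\item \textbf{We identify the reward families for which memory is additive.} They are those with a concave variance function (Section~\ref{sec:families}). For exponential rewards, Theorem~\ref{thm:exp} gives the finite-horizon lower bound $(d-1)\sqrt{MT}/14$ at $g\le3$. It also shows that the variance along the optimal trajectory, the other natural candidate, does not control the regret.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Leading regret terms when the optimal average reward is $g$.}\label{tab:compare}
\begin{tabular}{lcl}
\toprule
Result & Memory & Leading term\\
\midrule
\citet{liu24} & $0$ & $\widetilde O\big(d\sqrt{V(g)T}\big)$\\
\citet{ann} & $M$ & $\widetilde O\big(\Delta_\mu\sqrt{MT}+d\sqrt{V_{\max}T}\big)$, up to link factors\\
\citet{liujia} & $M$ & $\widetilde O\big(d\sqrt{V_{\max}T}\big)$\\
\midrule
Upper bound (Theorem~\ref{thm:upper}) & $M$ & $c_d\sqrt{V_M(g)T}$\\
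Lower bound (Theorem~\ref{thm:lower}) & $M$ & $c_{d-1}\sqrt{V_M(g)T}$, where $c_d\sim c_\star d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}\label{sec:setup}

Let $\nu_z$ be a nondegenerate exponential family with density $\exp\big((yz-b(z))/v+c(y,v)\big)$, defined for $z$ in an open interval containing $[-RS,RS]$. Its mean is $\mu(z)=b'(z)$ and its variance is $v\mu'(z)$. As in \citet{liujia}, let $1/\kappa\le\mu'\le U_\mu$ and $|\mu''|\le\rho\mu'$ on $[-RS,RS]$. Write
\[
m_-=\mu(-RS),\qquad m_+=\mu(RS),\qquad \Delta_\mu=m_+-m_-,\qquad V(m)=v\mu'(\mu^{-1}(m)).
\]
The variance function $V$ is $v\rho$-Lipschitz on $[m_-,m_+]$, and $V_{\max}$ denotes its maximum there.

A \emph{design} consists of an action set $\cA$, an initial state $s_1=(a_{1-M},\dots,a_0)\in\cA^M$, and a feature map $\phi:\cA^M\times\cA\to\mathbb R^d$ with $\|\phi\|_2\le R$. The learner knows the design but not the parameter $\theta^\star\in\Theta=\{\theta:\|\theta\|_2\le S\}$. In round $t$ the state is $s_t=(a_{t-M},\dots,a_{t-1})$. The learner plays $a_t$ and observes a reward with law $\nu_z$, where $z=\phi(s_t,a_t)^\top\theta^\star$. Let $\OPT_T(\theta)$ be the supremum of the total mean reward over action sequences of length $T$. The regret and the \emph{gain} are
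\[
\Reg_T=\OPT_T(\theta^\star)-\sum_{t=1}^T\mu\big(\phi(s_t,a_t)^\top\theta^\star\big),\qquad
g(\theta)=\lim_{T\to\infty}\frac{\OPT_T(\theta)}{T}.
\]
The limit exists by Lemma~\ref{lem:replay}, and we write $g^\star=g(\theta^\star)$. For $g\in(m_-,m_+)$, the \emph{minimax regret at level $g$} is
\[
\cR_T(d,M,g)=\sup_{\text{designs}}\ \inf_{\pi}\ \sup_{\theta^\star\in\Theta:\ |g^\star-g|\le T^{-1/4}}\E[\Reg_T],
\]
where an empty supremum is zero.

\begin{remark}[Matrix designs]
\citet{liujia} take $\cA$ inside the unit ball and $\phi(s,a)=A(s)^\top a$ with $\|A(s)\|_{\rm op}\le R$. We call these \emph{matrix designs}. Their upper bounds use this form only through $\|\phi\|_2\le R$. Our upper bounds hold for all designs. For matrix designs, Theorem~\ref{thm:lower} holds with $M-1$ in place of $M$, and Theorem~\ref{thm:exp} holds as stated.
\end{remark}

\begin{definition}[Variance envelope]
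Let $g\in[m_-,m_+]$. A sequence $m_1,\dots,m_p\in[m_-,m_+]$ is \emph{$(M,g)$-sustainable} if it has average $g$ and
\[
0\le\sum_{j=1}^i(m_j-g)\le M(g-m_-)\qquad\text{for all }i\le p.
\]
The variance envelope $V_M(g)$ is the supremum of $\frac1p\sum_{i=1}^pV(m_i)$ over such sequences of any length.
\end{definition}

Our constants come from a Gaussian game that involves neither memory nor a link function. A \emph{table} is a finite real matrix $f=(f_{kj})$, whose rows are arms and whose columns are environments. It has \emph{dimension at most $d$} if $f_{kj}=o_k+x_k^\top\xi_j$ for some $o_k\in\mathbb R$ and $x_k,\xi_j\in\mathbb R^d$. Let $\gap_{kj}=\max_{k'}f_{k'j}-f_{kj}$. In each round of the $N$-round game, pulling arm $k$ in environment $j$ reveals a sample from $\cN(f_{kj},N)$ and costs $\gap_{kj}/N$. Let $G_N(f)$ be the minimax expected total cost, and set
\[
G(f)=\inf_{N\ge1}G_N(f),\qquad c_d=\sup\{G(f):f\text{ has dimension at most }d\}.
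\]
Equivalently, $\sqrt N\,G_N(f)$ is the minimax regret of the unit-variance bandit with means $f/\sqrt N$.

\section{Algorithm Design}\label{sec:algo}

To attain the sharp constant we use \emph{Gaussian Block Reduction} (Algorithm~\ref{alg}). It treats a long action sequence as one arm of the Gaussian game. The total reward of such a sequence is nearly Gaussian, and after a short warm-up its mean is nearly affine in $\theta$.

Following \citet{clerici}, an \emph{$n$-block} is a sequence $P=(a_{1-M},\dots,a_n)\in\cA^{M+n}$. Its first $M$ actions set the state. The other $n$ rounds are \emph{scored}, and their features $\phi_1(P),\dots,\phi_n(P)$ do not depend on earlier play. Define
\[
F_P(\theta)=\sum_{t=1}^n\mu\big(\phi_t(P)^\top\theta\big),\qquad
W_P(\theta)=\sum_{t=1}^nv\mu'\big(\phi_t(P)^\top\theta\big),\qquad
\Sigma_P=\sum_{t=1}^n\phi_t(P)\phi_t(P)^\top.
\]
Thus $F_P$ and $W_P$ are the mean and variance of the total scored reward.

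\begin{algorithm}[ht]
\caption{Gaussian Block Reduction (stopped after $T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\cC_1\gets\Theta_T$ and $\Lambda_1\gets I_d$.
\FOR{$i=1,\dots,n_0$}
\STATE Among the pieces $Q$ of the blocks $P_\theta$, $\theta\in\cC_i$, play a maximizer $Q_i$ of $\tr(\Lambda_i^{-1}\Sigma_Q)$.
\STATE $\Lambda_{i+1}\gets\Lambda_i+\Sigma_{Q_i}$ and $\cC_{i+1}\gets\{\theta\in\cC_i:\mathcal L_i(\theta)\ge\max_{\theta'\in\cC_i}\mathcal L_i(\theta')-2\beta\}$.
\ENDFOR
\STATE Form the table $f$ in (\ref{eq:table}). Take an $N$-round policy $\pi_f$ with worst-case cost at most $G_N(f)+1/\iota$.
\FOR{each of the $N$ rounds of $\pi_f$}
\STATE Play the block $P$ chosen by $\pi_f$, and let $Y$ be its total scored reward.
\STATE Draw $\zeta\sim\cN(0,n\sigma^2-W_P(\hat\theta))$ and give $\pi_f$ the observation $\frac{\sqrt N}{\sigma\sqrt n}(Y+\zeta-F_0)$.
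\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Input and initialization.} For large $T$, set
\[
\iota=\log T,\qquad n_0=\lfloor\sqrt T/\iota^2\rfloor,\qquad n=n_0\lceil T^{4/5}/n_0\rceil,\qquad N=\lceil T/n\rceil.
\]
Let $\Theta_T\subset\Theta$ be a $T^{-2}$-net with at most $(1+2ST^2)^d$ points, and let $\beta=\log(T|\Theta_T|)$. For each $\theta\in\Theta_T$, fix an $n$-block $P_\theta$ with $F_{P_\theta}(\theta)\ge ng(\theta)-1$; it exists by Lemma~\ref{lem:replay}. Cut its scored rounds into $n/n_0$ consecutive intervals of length $n_0$. Each interval, with the $M$ actions before it, is an $n_0$-block, which we call a \emph{piece} of $P_\theta$.

\paragraph{Warm-up with short blocks.} The algorithm repeatedly plays the least explored piece among those of surviving parameters. It discards parameters using $\mathcal L_i$, the log-likelihood of the scored rewards of $Q_1,\dots,Q_i$. Pieces are short enough for the early mistakes to cost $o(\sqrt T)$.

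\paragraph{Gaussian play with long blocks.} Let $\cC=\cC_{n_0+1}$ and $\mathcal P=\{P_\theta:\theta\in\cC\}$. Fix $\hat\theta\in\cC$, and put $F_0=F_{P_{\hat\theta}}(\hat\theta)$ and $\hat F_P(\theta)=F_P(\hat\theta)+\nabla F_P(\hat\theta)^\top(\theta-\hat\theta)$. Define
\begin{equation}\label{eq:table}
\sigma^2=\frac1\iota+\max_{P\in\mathcal P}\frac{W_P(\hat\theta)}n,\qquad
f_{P\theta}=\frac{\sqrt N}{\sigma\sqrt n}\big(\hat F_P(\theta)-F_0\big)\quad(P\in\mathcal P,\ \theta\in\cC).
\end{equation}
This table has dimension at most $d$. The noise $\zeta$ equalizes the variances of the blocks and smooths discrete rewards.

\begin{remark}[Computation]
Algorithm~\ref{alg} enumerates a net and solves a minimax game, so its only purpose is to identify the optimal constant. Theorem~\ref{thm:finite} gives the same rate, with logarithmic factors, for RSM-GLMUCB.
\end{remark}

\section{Theoretical Guarantee}\label{sec:theory}

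All proofs are in Appendices~\ref{app:proofs} and~\ref{app:tech}.

\subsection{Upper Bounds}

We begin with the replay constraint.

\begin{lemma}[Replay]\label{lem:replay}
The gain $g=g(\theta)$ exists, and $|\OPT_T(\theta)-Tg|\le M\Delta_\mu$. For every $n$,
\[
ng\le\sup_{\text{$n$-blocks }P}F_P(\theta)\le ng+M(g-m_-).
\]
\end{lemma}

The upper bound applies to every interval of every trajectory. We use it to turn any trajectory into a sustainable sequence by raising some of its means, with a total increase close to the regret.

\begin{lemma}[Variance budget]\label{lem:budget}
For every $\theta\in\Theta$ and every $n$-block $P$, with $g=g(\theta)$,
\[
W_P(\theta)\le(n+M)V_M(g)+v\rho\big(ng-F_P(\theta)+M\Delta_\mu\big).
\]
\end{lemma}

A learner can therefore exceed the variance $V_M(g)$ per round only by incurring regret. This yields a self-bounding inequality for the algorithm of Liu and Jia.

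\begin{theorem}[Local bound for RSM-GLMUCB]\label{thm:finite}
Run Algorithm 2 of \citet{liujia} with $T\ge2$, $\lambda_1=\kappa vd/S^2$, $\lambda_2=vd/S^2$ and $\gamma=1-1/T$. With probability at least $1-\delta$,
\[
\Reg_T\le\widetilde O\Big(d\sqrt{V_M(g^\star)T}+d(M+1)\Delta_\mu+d^2\kappa v\rho^2\Delta_\mu+d^2v\rho\Big).
\]
\end{theorem}

\begin{theorem}[Upper bound of Algorithm~\ref{alg}]\label{thm:upper}
Fix $d,M,R,S$ and the reward family. As $T\to\infty$, uniformly over designs and over $\theta^\star\in\Theta$, Algorithm~\ref{alg} satisfies
\[
\E[\Reg_T]\le\Big(c_d\sqrt{V_M(g^\star)}+o(1)\Big)\sqrt T.
\]
\end{theorem}

Neither algorithm needs to know $g^\star$.

\subsection{Lower Bound}

\begin{theorem}[Lower bound of GLBM at level $g$]\label{thm:lower}
For every $d\ge2$, $M\ge0$ and $g\in(m_-,m_+)$,
\[
\liminf_{T\to\infty}\frac{\cR_T(d,M,g)}{\sqrt T}\ge c_{d-1}\sqrt{V_M(g)}.
\]
If $M\ge1$ and only matrix designs are allowed, the bound holds with $V_{M-1}(g)$ in place of $V_M(g)$.
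\end{theorem}

In the hard instance, an action consists of a phase and an arm. Cycling through the phases produces a chosen sustainable sequence of means. Breaking the cycle costs $M$ rounds of nearly minimal reward, and by sustainability no shortcut repays that cost. The arm perturbs the natural parameter by order $T^{-1/2}$. In a phase of mean $m$, both the information about the perturbation and the loss from a wrong arm are proportional to $V(m)$. The learner thus plays the Gaussian game on a clock that advances with the variance, and gains nothing by exploring in the low-variance phases.

The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by one dimension, which is spent on encoding the phases. The next lemma shows that this loss vanishes as $d$ grows.

\begin{lemma}[The Gaussian constant]\label{lem:constant}
There is a universal constant $c_\star<\infty$ such that $d/4\le c_d\le c_\star d$ for all $d$, and $c_d/d\to c_\star$.
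\end{lemma}

\begin{corollary}[The price of memory]\label{cor:main}
For every $M\ge0$ and $g\in(m_-,m_+)$,
\[
\lim_{d\to\infty}\liminf_{T\to\infty}\frac{\cR_T(d,M,g)}{d\sqrt T}
=\lim_{d\to\infty}\limsup_{T\to\infty}\frac{\cR_T(d,M,g)}{d\sqrt T}
=c_\star\sqrt{V_M(g)}.
\]
\end{corollary}

\begin{remark}
There is no conflict with the theorems of \citet{liujia}. We have $\sup_gV_M(g)=V_{\max}$ for every $M$, so the dependence on $M$ disappears in the worst case over $g$.
\end{remark}

\section{Application to Standard Reward Families}\label{sec:families}

\subsection{Computing the Envelope}

Write $\alpha=g-m_-$. For $k\ge0$, let $\overline V_k(g)$ be the maximum of $\E V(X)$ over random variables $X$ with mean $g$ and values in $[m_-,\min\{m_+,g+k\alpha\}]$. This is the value at $g$ of the least concave majorant of $V$ on that interval.

\begin{proposition}\label{prop:envelope}
The envelope $V_M$ is continuous on $[m_-,m_+]$, and $V=V_0\le V_1\le\cdots$. For $M\ge1$:
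\begin{enumerate}
\item[(a)] $\overline V_{M-1}(g)\le V_M(g)\le\overline V_M(g)$.
\item[(b)] $V_M=V$ on $(m_-,m_+)$ if and only if $V$ is concave.
\item[(c)] If $V$ is convex and $g+M\alpha\le m_+$, then $V_M(g)=\dfrac{V(g+M\alpha)+MV(m_-)}{M+1}$.
\end{enumerate}
\end{proposition}

By part (b), for any $M\ge1$ the limit in Corollary~\ref{cor:main} equals its memoryless value at every level exactly when $V$ is concave. The same dichotomy holds for matrix designs when $M\ge2$. Table~\ref{tab:families} lists examples. For a fixed range of means the growth in $M$ eventually saturates, since by part (a) the envelope converges to the least concave majorant of $V$.

\begin{table}[ht]
\centering
\caption{The envelope for standard families. The last three rows assume $g+M\alpha\le m_+$. The last column is the limit of the regret factor $\sqrt{V_M(g)/V(g)}$ as $m_-/g\to0$.}\label{tab:families}
\begin{tabular}{llll}
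\toprule
Family & $V(m)$ & $V_M(g)$ & Factor\\
\midrule
Gaussian, Bernoulli, Poisson & $v$, $m(1-m)$, $m$ & $V(g)$ & $1$\\
Negative binomial & $m+m^2/r$ & $V(g)+M\alpha^2/r$ & $\sqrt{1+Mg/(r+g)}$\\
Exponential & $m^2$ & $g^2+M\alpha^2$ & $\sqrt{M+1}$\\
Inverse Gaussian & $m^3$ & $g^3+3Mg\alpha^2+M(M-1)\alpha^3$ & $M+1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Finite-Horizon Lower Bounds for Exponential Rewards}

The coupling of memory and horizon already appears at moderate horizons. We use the link from the semantic-cache model of \citet{liujia}.

\begin{theorem}\label{thm:exp}
Let rewards be exponential with $\mu(z)=1/(1-z)$. Let $M\ge1$ and $1-\frac1{2(M+1)}\le RS<1$.
\begin{enumerate}
\item[(a)] For $d\ge2$ and $T>M(d-1)^2$, there is a matrix design on which every policy satisfies
\[
\sup_{\theta^\star:\ 2\le g^\star\le3}\E[\Reg_T]\ge\frac{d-1}{14}\sqrt{MT}.
\]
\item[(b)] For $d=2$, $T>M$ and $0<\bar R\le T/64$, there are a matrix design and parameters $\theta^+,\theta^-$ with gains in $[2,3]$ such that the following holds. Under $\theta^-$, an optimal sequence has mean reward $2$ in every round. Yet every policy with expected regret at most $\bar R$ under both parameters has expected regret at least $MT/(54\bar R)$ under $\theta^-$.
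\end{enumerate}
\end{theorem}

In this family $V_M(g)\le(M+1)g^2$, so the leading term of Theorem~\ref{thm:finite} matches part (a) up to logarithmic factors. With the same link, norm bounds and gain but no memory, the leading term is $\widetilde O(d\sqrt T)$.

Part (b) explains why we localize by the gain. One might hope for regret $C\sqrt{\sum_tV(m_t^\star)}$, where $m_t^\star$ are the means along an optimal sequence. The sum is $4T$ under $\theta^-$ and $O(MT)$ under $\theta^+$. For large $T$, part (b) then forces $C=\Omega(M^{1/4})$.

\section{Conclusion}

The worst-case variance in the bound of \citet{liujia} can be lowered to the envelope $V_M(g)$, and over general designs no smaller function of the gain is possible. At a given reward level, the cost of memory is additive for concave variance functions and can be polynomially multiplicative otherwise. We have not determined the numerical value of $c_\star$, or the exact constant between $c_{d-1}$ and $c_d$ in a fixed dimension. For matrix designs, the exact envelope between $V_{M-1}$ and $V_M$ also remains open.

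\appendix

\section{Related Works}

\textbf{Bandits with memory.} The closest work is \citet{liujia}, and Theorem~\ref{thm:finite} builds directly on their analysis. Blocks with a state-setting prefix, and their cyclic repetition, come from \citet{clerici}. Lemma~\ref{lem:replay} is a version of their approximation argument that keeps track of the gain. \citet{ann} also work with blocks, and their leading term is not local. Multiplicative memory costs are known in other models. \citet{malik} prove an $\widetilde\Omega(\sqrt{MKT})$ bound for $K$-armed tallying bandits, which have $MK$ unknown parameters, and \citet{kumar} prove lower bounds for adversarial losses. In our examples the environment is stochastic and the number of unknowns does not grow with $M$.

\textbf{Local bounds for generalized linear bandits.} \citet{abeille} proved local upper and lower bounds for logistic bandits, and \citet{lee} and \citet{liu24} extended the upper bounds to other families. These works bound the accumulated variance by $TV(g)$ plus a multiple of the regret, which is the case $M=0$ of Lemma~\ref{lem:budget}. Our proof for $M\ge1$ uses the queueing recursion of \citet{lindley}.

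\textbf{Gaussian limits and other tools.} \citet{kuang} and \citet{adusumilli} study diffusion limits of memoryless bandits. The latter shows that the Gaussian limit describes the local risk of parametric families. Our reductions are in this spirit, but must handle memory, variances that change within a cycle, and uniformity over designs. Lemma~\ref{lem:lan} is an instance of Le Cam's convergence of experiments \citep{lecam}, and Lemma~\ref{lem:clt} is Lindeberg's replacement argument. The determinant potential is from \citet{abbasi}, and phased elimination and the hypercube lower bound are standard \citep{book}. Theorem~\ref{thm:exp}(b) adapts the trade-off argument of \citet{pareto}.

\section{Detailed Proofs}\label{app:proofs}

We use repeatedly that
\begin{equation}\label{eq:kl}
\mathrm{KL}(\nu_z,\nu_{z'})=\frac{b(z')-b(z)-\mu(z)(z'-z)}v\le\frac{(z-z')^2}{2v}\max_{\text{between $z$ and $z'$}}\mu'.
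\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
Let $F_n^\star$ be the supremum of $F_P(\theta)$ over $n$-blocks. An $(n+n')$-block splits into an $n$-block and an $n'$-block, so $F_n^\star$ is subadditive. By Fekete's lemma, $F_n^\star/n$ converges to $g:=\inf_nF_n^\star/n$. Changing the initial state affects only the first $M$ rewards, so $F_T^\star-M\Delta_\mu\le\OPT_T\le F_T^\star$. Hence $g$ is the gain.

Playing an $n$-block $P$ over and over earns at least $F_P(\theta)+Mm_-$ in every $n+M$ rounds. Thus $F_P(\theta)+Mm_-\le(n+M)g$, which is the upper bound. The bound on $|\OPT_T-Tg|$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Let $m_1,\dots,m_n$ be the scored means of $P$. Put $h_0=0$ and $h_t=\max\{0,h_{t-1}+m_t-g\}$. Every interval of scored rounds is itself a block, so Lemma~\ref{lem:replay} gives
\[
h_t=\max_{0\le u\le t}\sum_{j=u+1}^t(m_j-g)\in[0,M(g-m_-)].
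\]
Define $m_t'=g+h_t-h_{t-1}=\max\{m_t,g-h_{t-1}\}$, so that $m_t\le m_t'\le m_+$. If $M\ge1$, append $M$ terms equal to $g-h_n/M\ge m_-$. If $M=0$, then $h_n=0$ already. The resulting sequence of length $n+M$ is $(M,g)$-sustainable. Since $V\ge0$,
\[
\sum_{t=1}^nV(m_t')\le(n+M)V_M(g).
\]
Moreover, $\sum_{t\le n}|m_t'-m_t|=ng+h_n-F_P(\theta)$ and $h_n\le M\Delta_\mu$. The claim follows because $W_P(\theta)=\sum_tV(m_t)$ and $V$ is $v\rho$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
If $T<M$, the regret is at most $M\Delta_\mu$, so let $T\ge M$. The initial state and the learner's actions form a $T$-block $P$, and $Tg^\star-F_P(\theta^\star)\le\Reg_T+M\Delta_\mu$ by Lemma~\ref{lem:replay}. Take $D$ and $E$ from Lemma~\ref{lem:source}. On the event of that lemma, Lemma~\ref{lem:budget} gives
\begin{align*}
\Reg_T&\le E+\sqrt{2DTV_M(g^\star)}+\sqrt{Dv\rho(\Reg_T+2M\Delta_\mu)}\\
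&\le E+\sqrt{2DTV_M(g^\star)}+\tfrac12Dv\rho+\tfrac12\Reg_T+M\Delta_\mu.
\end{align*}
Rearranging proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $C$ denotes constants that depend only on $d,M,R,S$ and the reward family, and $T$ is large in terms of the same quantities.

It suffices to treat $\theta^\star\in\Theta_T$. Indeed, moving $\theta^\star$ by $T^{-2}$ changes every mean, and hence the gain, by at most $CT^{-2}$. By (\ref{eq:kl}) and Pinsker's inequality, it changes the law of the history by at most $CT^{-3/2}$ in total variation. The expected regret therefore changes by $o(1)$. So does $V_M(g^\star)$, which is uniformly continuous by Proposition~\ref{prop:envelope}.

Call the sum of $g^\star$ minus the mean reward, over a set of rounds, its \emph{shortfall}. A complete run of the algorithm lasts at least $T$ rounds. By Lemma~\ref{lem:replay}, the rounds after $T$ have shortfall at least $-M\Delta_\mu$. So $\Reg_T$ is at most the shortfall of the complete run plus $2M\Delta_\mu$.

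\emph{Confidence sets.} Since $b''\ge1/\kappa$, for $z,z'\in[-RS,RS]$ we have
\[
\E_{\nu_z}\sqrt{\frac{d\nu_{z'}}{d\nu_z}}
=\exp\left(\frac1v\Big[b\Big(\frac{z+z'}2\Big)-\frac{b(z)+b(z')}2\Big]\right)
\le\exp\left(-\frac{(z-z')^2}{8\kappa v}\right).
\]
Hence, for each $\theta$, the exponential of
\[
\tfrac12\big(\mathcal L_i(\theta)-\mathcal L_i(\theta^\star)\big)+\tfrac1{8\kappa v}(\theta-\theta^\star)^\top(\Lambda_{i+1}-I_d)(\theta-\theta^\star)
\]
is a supermartingale in $i$ that starts at $1$. Let $\mathcal E$ be the event that this expression is at most $\beta$ for all $i\le n_0$ and $\theta\in\Theta_T$. By Ville's inequality and a union bound, $\mathbb P(\mathcal E)\ge1-1/T$. The complement contributes at most $\Delta_\mu$ to the expected regret, so we work on $\mathcal E$.

On $\mathcal E$, the parameter $\theta^\star$ is never discarded. Every $\theta\in\cC_{i+1}$ then has $\mathcal L_i(\theta)\ge\mathcal L_i(\theta^\star)-2\beta$. It follows that
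\begin{equation}\label{eq:conf}
\|\theta-\theta^\star\|_{\Lambda_i}^2\le16\kappa v\beta+4S^2\le C\iota\qquad\text{for all }\theta\in\cC_i.
\end{equation}

\emph{Warm-up.} Let $u_i=\tr(\Lambda_i^{-1}\Sigma_{Q_i})$. This sequence is nonincreasing, because $\Lambda_i$ grows and $\cC_i$ shrinks. Since $\det\Lambda_{i+1}\ge(1+u_i)\det\Lambda_i$, we get $i\log(1+u_i)\le\log\det\Lambda_{i+1}\le C_0\iota$ for a constant $C_0$. Thus $u_i\le2C_0\iota/i$ whenever $C_0\iota\le i\le n_0$. For such $i$, every piece $Q$ available at step $i$ and every $\theta\in\cC_i$ satisfy, by (\ref{eq:conf}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:width}
\sum_t\big(\phi_t(Q)^\top(\theta-\theta^\star)\big)^2\le\frac{C\iota^2}i,\qquad
|F_Q(\theta)-F_Q(\theta^\star)|\le w_i:=C\iota\sqrt{\frac{n_0}i}.
\end{equation}

Any piece $Q$ of $P_\theta$ has $F_Q(\theta)\ge n_0g(\theta)-1-2M\Delta_\mu$, by Lemma~\ref{lem:replay} applied to the parts of $P_\theta$ before and after it. Suppose $Q_i$ is a piece of $P_\theta$ with $\theta\in\cC_i$, and let $Q^\star$ be a piece of $P_{\theta^\star}$. Then
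\begin{equation}\label{eq:chain}
F_{Q_i}(\theta^\star)\ge n_0g(\theta)-C-w_i\ge F_{Q^\star}(\theta)-C-w_i\ge n_0g^\star-C-2w_i.
\end{equation}
Each step with $i<C_0\iota$ has shortfall at most $Cn_0$. The shortfall of the warm-up is therefore at most
\[
C\iota n_0+\sum_{i\le n_0}(C+2w_i)\le C\iota n_0\le C\sqrt T/\iota.
\]

\emph{Linearization.} Sum the first bound in (\ref{eq:width}), at $i=n_0$, over the $n/n_0$ pieces of a block. For all $P\in\mathcal P$ and $\theta\in\cC$, this gives $\sum_t(\phi_t(P)^\top(\theta-\theta^\star))^2\le C\iota^6n/T$. Put $w=\iota^3n/\sqrt T$, which tends to infinity. Since $\mu'$ and $\mu''$ are bounded,
\begin{equation}\label{eq:lin}
|F_P(\theta)-F_P(\theta^\star)|+|W_P(\theta)-W_P(\theta^\star)|\le Cw,\qquad
|\hat F_P(\theta)-F_P(\theta)|\le\frac{C\iota^6n}T\le1.
\end{equation}
Repeating (\ref{eq:chain}) with whole blocks, and using Lemma~\ref{lem:replay} for the other direction, gives $|F_P(\theta^\star)-ng^\star|\le Cw$. Lemma~\ref{lem:budget} and (\ref{eq:lin}) now yield
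\begin{equation}\label{eq:sigma}
v/\kappa\le\sigma^2\le V_M(g^\star)+2/\iota.
\end{equation}
The entries of $f$ are bounded in absolute value by $Cw\sqrt{N/n}\le C\iota^3$. Since $N\asymp T^{1/5}$, Lemma~\ref{lem:batch} with $\epsilon=1/\iota$ gives $G_N(f)\le c_d+2/\iota$.

\emph{Gaussian approximation.} Condition on the warm-up, which determines $\mathcal E$. When $P$ is played, $Y$ is a sum of $n$ independent rewards whose third absolute central moments are at most $C$. The variance of $\zeta$ is at least $n/\iota$. By Lemma~\ref{lem:clt}, the law of $Y+\zeta$ is within $C\iota^{3/2}/\sqrt n$, in total variation, of
\[
\cN\big(F_P(\theta^\star),\ n\sigma^2+W_P(\theta^\star)-W_P(\hat\theta)\big).
\]
By (\ref{eq:lin}) and (\ref{eq:sigma}), this law is within $C(n^{-1/2}+w/n)$ of $\cN(\hat F_P(\theta^\star),n\sigma^2)$. Under the latter, the observation given to $\pi_f$ has law exactly $\cN(f_{P\theta^\star},N)$.

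Coupling the $N$ observations one at a time, the history of $\pi_f$ is within $C\iota^3T^{-1/5}$ of its law in the Gaussian game. Its total cost is always at most $C\iota^3$. Its expected cost is thus at most $c_d+3/\iota+C\iota^6T^{-1/5}\le c_d+4/\iota$.

\emph{Total regret.} We have $P_{\theta^\star}\in\mathcal P$. By (\ref{eq:lin}), one play of $P$, including its first $M$ rounds, has shortfall at most
\[
F_{P_{\theta^\star}}(\theta^\star)+1-F_P(\theta^\star)+M\Delta_\mu\le\sigma\sqrt{n/N}\,\gap_{P\theta^\star}+C.
\]
The expected shortfall of the $N$ long blocks is therefore at most $\sigma\sqrt{nN}(c_d+4/\iota)+CN$. Since $nN\le T+n$, the theorem follows from (\ref{eq:sigma}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an $(M,g)$-sustainable sequence $m^0_1,\dots,m^0_p$, with $p=1$ if $M=0$. Fix $\epsilon\in(0,1)$ and a table $f_{kj}=o_k+x_k^\top\xi_j$ with $x_k,\xi_j\in\mathbb R^{d-1}$. Let it have $K$ rows and entries in $[-B,B]$, and write $f_j^\star=\max_kf_{kj}$. Constants $C$ may depend on these choices, but not on $T$ or the policy. With $\alpha=g-m_-$, set
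\[
m_i=g+(1-\epsilon)(m_i^0-g)\quad(1\le i\le p),\qquad m_0=g-(1-\epsilon/2)\alpha,
\]
\[
z_i=\mu^{-1}(m_i),\qquad \bar V=\frac1p\sum_{i=1}^pV(m_i),\qquad \eta=\frac v{\sqrt{\bar VT}}.
\]
All of $m_0,\dots,m_p$ lie in $(m_-,m_+)$, so we can choose $S'\in(0,S)$ with $|z_i|<RS'$ for all $i$.

\emph{Construction.} The actions are the pairs $(k,i)$ of an arm $k\le K$ and a phase $i\in\{1,\dots,p\}$. The initial state is arbitrary. Round $t$ is \emph{regular} if the phases of $a_{t-M},\dots,a_t$ are consecutive modulo $p$. For $a_t=(k,i)$, define
\[
\phi(s_t,a_t)=\begin{cases}\big((z_i+\eta o_k)/S',\ \sqrt\eta\,x_k\big)&\text{if round $t$ is regular},\\ (z_0/S',\ 0)&\text{otherwise},\end{cases}
\qquad \theta_j=(S',\sqrt\eta\,\xi_j).
\]
For large $T$ we have $\|\phi\|_2<R$ and $\|\theta_j\|_2\le S$. Under $\theta_j$, the natural parameter is $z_i+\eta f_{kj}$ in a regular round and $z_0$ otherwise.

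\emph{Regret of an action sequence.} Consider any actions $a_t=(k_t,i_t)$, and let $I$ be the number of irregular rounds. Put
\[
(\bar m_t,\tau_t)=\begin{cases}\big(m_{i_t},\ V(m_{i_t})/(\bar VT)\big)&\text{if round $t$ is regular},\\(m_0,\ 0)&\text{otherwise}.\end{cases}
\]
Suppose $M\ge1$. If round $t$ is regular and round $t+1$ is not, then the cycle is broken between $a_t$ and $a_{t+1}$, so rounds $t+1,\dots,t+M$ are all irregular. Hence there are at most $1+I/M$ maximal runs of regular rounds. The phases within a run are consecutive. By sustainability, $\sum_t(\bar m_t-g)$ over a run has absolute value at most $(1-\epsilon)M\alpha$. Each irregular round contributes $-(1-\epsilon/2)\alpha$ to this sum. Also, each full period within a run contributes $p/T$ to $\sum_t\tau_t$. Therefore
\begin{equation}\label{eq:runs}
\sum_{t=1}^T(\bar m_t-g)\le M\alpha-\frac{\epsilon\alpha}2I,\qquad
\Big|1-\sum_{t=1}^T\tau_t\Big|\le\frac{C(1+I)}T.
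\end{equation}
Both bounds are trivial when $M=0$.

By Taylor's theorem, the mean reward of round $t$ under $\theta_j$ is
\begin{equation}\label{eq:taylor}
\bar m_t+\sqrt{\bar VT}\,\tau_tf_{k_tj}+O(1/T).
\end{equation}
The first bound in (\ref{eq:runs}) holds for sequences of every length, and cycling through the phases attains average $g$. So the means $\bar m_t$ have optimal long-run average $g$, and $|g(\theta_j)-g|\le C/\sqrt T\le T^{-1/4}$. Cycling with a best arm shows that $\OPT_T(\theta_j)\ge Tg+\sqrt{\bar VT}f_j^\star-C$. Define
\[
X_j=\sum_{t=1}^T\tau_t\gap_{k_tj}+2B\Big(1-\sum_{t=1}^T\tau_t\Big)_+\in[0,C].
\]
By (\ref{eq:runs}) and (\ref{eq:taylor}), for large $T$ every action sequence satisfies, under $\theta_j$,
\begin{equation}\label{eq:regX}
\Reg_T\ge\sqrt{\bar VT}\,X_j+\frac{\epsilon\alpha}2I-\frac{C(1+I)}{\sqrt T}-C\ge\sqrt{\bar VT}\,X_j-C.
\end{equation}

\emph{Reduction to the Gaussian game.} Fix $N$ and let $r_i=\lceil\bar VT/(NV(m_i))\rceil$. Then $r_i\eta^2\mu'(z_i)/v\to1/N$. Lemma~\ref{lem:lan} provides a kernel, not depending on $j$, that turns one sample from $\cN(f_{kj},N)$ into $r_i$ independent samples from $\nu_{z_i+\eta f_{kj}}$, up to $o(1)$ in total variation.

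Given a policy $\pi$, a player of the Gaussian game simulates it as follows. Rewards of irregular rounds are drawn from the known law $\nu_{z_0}$. Rewards of regular rounds are read from a queue kept for each action $(k,i)$. When the required queue is empty, the player pulls arm $k$ and refills the queue using the kernel.

Let $n_k$ be the number of pulls of arm $k$ in a complete simulation. The $r_i$ rounds served by one refill have total weight $\sum\tau_t$ between $1/N$ and $1/N+C/T$. Every refill of a queue, except possibly the last, is used up. Hence
\[
\frac{n_k}N\le\sum_{t:\,k_t=k}\tau_t+\frac pN,\qquad
\sum_t\tau_t\le\Big(\frac1N+\frac CT\Big)\sum_kn_k.
\]
In particular, $\sum_kn_k$ is bounded independently of $T$. The simulated history is thus within $o(1)$, in total variation, of the history of $\pi$ under $\theta_j$.

To get a policy with exactly $N$ pulls, stop the simulation at the $N$th pull, or add arbitrary pulls if it ends earlier. Costs are nonnegative, so the total cost is at most
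\[
\sum_k\frac{n_k}N\gap_{kj}+2B\Big(1-\sum_k\frac{n_k}N\Big)_+\le X_j+\frac{2BKp}N+o(1).
\]
Consequently $G(f)\le G_N(f)\le\max_j\E_{\theta_j}[X_j]+2BKp/N+o(1)$, uniformly in $\pi$. Combining this with (\ref{eq:regX}), and letting $T\to\infty$ and then $N\to\infty$, we obtain
\[
\liminf_{T\to\infty}\cR_T(d,M,g)/\sqrt T\ge G(f)\sqrt{\bar V}.
\]
Now let $\epsilon\to0$ and take the supremum over tables and sustainable sequences.

\emph{Matrix designs.} Carry out the construction with memory $M-1$, so that the feature is a function $\psi$ of $M$ consecutive actions. Lemma~\ref{lem:matrix} gives a matrix design with memory $M$ and $\phi(s,a)=\psi(s)$. Its rewards in rounds $1,\dots,T$ are those that the construction assigns to $a_0,\dots,a_{T-1}$. Fixing $a_0$ changes the optimum by at most $C$. So (\ref{eq:regX}) holds for this shifted sequence, and the same simulation applies.
\end{proof}

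\begin{proof}[Proof of Lemma~\ref{lem:constant}]
We show that $c_d$ is superadditive, that $c_1\ge1/4$, and that $c_d=O(d)$. Fekete's lemma then gives the claim with $c_\star=\sup_dc_d/d$.

\emph{Superadditivity.} Let $f$ and $f'$ have dimensions at most $d$ and $d'$. The table with rows $(k,k')$, columns $(j,j')$ and entries $f_{kj}+f'_{k'j'}$ has dimension at most $d+d'$, and its gaps are sums of gaps. Fix $N$. There are finitely many environments and the risk vectors of randomized policies form a convex set. By the minimax theorem, there are priors $q,q'$ with optimal Bayes costs $G_N(f)$ and $G_N(f')$. A policy for the combined table yields a policy for $f$: draw $j'\sim q'$ privately and add $f'_{k'j'}$ to each observation. The same holds for $f'$. So its cost under $q\otimes q'$ is at least $G_N(f)+G_N(f')\ge G(f)+G(f')$. Hence $c_{d+d'}\ge c_d+c_{d'}$.

\emph{Lower bound.} Take $f_{kj}=kj/2$ for $k,j\in\{\pm1\}$. The wrong arm has gap $1$. The two laws of the history have divergence $1/2$, hence total variation distance at most $1/2$. Under the uniform prior, each pull is wrong with probability at least $1/4$. So $c_1\ge1/4$.

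\emph{Upper bound.} Let $f$ have dimension at most $d$, $K$ rows and entries in $[-B,B]$. Start with all arms active, and run phases $\ell=\ell_0,\ell_0-1,\dots,0$, stopping after $N$ pulls. By the theorem of \citet{kw}, there is a distribution $\omega$ on the active arms such that $\Sigma=\sum_k\omega_kx_kx_k^\top$ is invertible on their span and $x_k^\top\Sigma^{-1}x_k\le d$ for every active $k$. In phase $\ell\ge1$, pull each active arm $\lceil\omega_k2^{-\ell}N\rceil$ times. The least-squares estimates $\hat f_k$ from this phase satisfy
\[
\max_{k\text{ active}}|\hat f_k-f_{kj}|\le e_\ell:=\sqrt{d2^\ell}\,\|Z_\ell\|_2,
\]
where, given the past, $Z_\ell$ is standard Gaussian of dimension at most $d$. Keep the arms whose estimates are within $2w_\ell$ of the largest, where $w_\ell=\sqrt{d2^\ell}(\sqrt d+\ell)$. In phase $0$, pull any active arm until the end.

Each survivor of phase $\ell$ is within $2w_\ell+2e_\ell$ of the best arm that was active in it. The best active value drops by at most $2(e_\ell-w_\ell)_+$ in that phase. We have $\E e_\ell\le w_\ell$, and Gaussian concentration gives $\E(e_\ell-w_\ell)_+\le\sqrt{d2^\ell}e^{-\ell^2/2}$. Phase $\ell$ has at most $2^{-\ell}N+K$ pulls. Therefore
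\[
G_N(f)\le2B2^{-\ell_0}+\frac{2BK\ell_0}N+\sum_{\ell\ge1}\Big(2^{1-\ell}\cdot4w_\ell+2\sqrt{d2^\ell}e^{-\ell^2/2}\Big).
\]
The series is at most a universal constant times $d$. Let $N\to\infty$ and then $\ell_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower} and the continuity of $V_M$, all limit points of $\cR_T(d,M,g)/\sqrt T$ lie between $c_{d-1}\sqrt{V_M(g)}$ and $c_d\sqrt{V_M(g)}$. Divide by $d$ and apply Lemma~\ref{lem:constant}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
The relations $V=V_0\le V_1\le\cdots$ follow from the definition. For $g,g'\in(m_-,m_+)$, let
\[
\lambda=\min\Big\{\frac{g-m_-}{g'-m_-},\frac{m_+-g}{m_+-g'}\Big\}\le1.
\]
The map $m\mapsto g+\lambda(m-g')$ sends $(M,g')$-sustainable sequences to $(M,g)$-sustainable ones. It moves each term by at most $|g-g'|+(1-\lambda)\Delta_\mu$. Since $V$ is Lipschitz and the roles of $g,g'$ can be exchanged, $V_M$ is continuous in the interior. At the endpoints, the Lipschitz property gives $|V_M(g)-V(m_\pm)|\le v\rho|g-m_\pm|$.

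(a) Each term of a sustainable sequence is at most $g+M\alpha$, which gives the upper bound. The maximum defining $\overline V_{M-1}(g)$ is attained by a law with at most two atoms. The case of one atom is trivial, so let the atoms be $g-x$ and $g+y$, with $0<x\le\alpha$ and $0<y\le(M-1)\alpha$. Build a sequence by appending $g-x$ when the current partial sum of $m_j-g$ is at least $x$, and $g+y$ otherwise. The partial sums stay in $[0,x+y]\subseteq[0,M\alpha]$. As they are bounded, the frequencies of the two values converge to the weights of the atoms. After any number of steps, $M$ further terms make the sequence sustainable, as in the proof of Lemma~\ref{lem:budget}. Letting the length tend to infinity gives the lower bound.

(b) If $V$ is concave, Jensen's inequality gives $V_M=V$. Conversely, the pair $(g+x,g-x)$ is sustainable whenever $x\ge0$ and both terms lie in $[m_-,m_+]$. So $V_M=V$ implies midpoint concavity, and hence concavity.

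(c) For convex $V$, the value $\overline V_M(g)$ is attained by the law on the two endpoints. This is the empirical law of the sustainable sequence $(g+M\alpha,m_-,\dots,m_-)$ of length $M+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $H=M+1$, $q=d-1$ and $n=\lfloor(T-1)/M\rfloor\ge T/(2M)$. Let $\epsilon\in(0,1/8]$ be chosen below. For $u\in\{\pm1\}^q$, put
\[
e(u)=\Big(\sqrt{1-1/H},\ \sqrt{\epsilon/(Hq)}\,u\Big),\qquad\text{so that}\qquad\|e(u)\|_2^2=1-\frac{1-\epsilon}H<RS.
\]
The parameters are $\theta^\omega=\sqrt{S/R}\,e(\omega)$ for $\omega\in\{\pm1\}^q$. The actions are the vectors $u$ and an idle action $\circ$. The state $(u,\circ,\dots,\circ)$ has feature $\sqrt{R/S}\,e(u)$, and all other states have feature $0$. By Lemma~\ref{lem:matrix}, this is a matrix design.

Call a round with state $(u,\circ,\dots,\circ)$ a \emph{payout}. Its mean is $H/(1-\epsilon\langle u,\omega\rangle/q)$, and other rounds have mean $1$. Payouts are at least $M$ rounds apart. Our initial states contain no action $u$, so the number $n'$ of payouts is at most $n$. By (\ref{eq:kl}) and $\mu'=\mu^2$, flipping one coordinate of $\omega$ gives divergence at most
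\begin{equation}\label{eq:flip}
\frac12\Big(\frac{2\epsilon}{Hq}\Big)^2\frac{H^2}{(1-\epsilon)^2}\le\frac{128\,\epsilon^2}{49\,q^2}
\end{equation}
per payout, and zero in other rounds.

(a) Start from the all-idle state, and take $\epsilon=q/(8\sqrt n)$, which is at most $1/8$ because $n\ge q^2$. It is optimal to collect $n$ payouts with $u=\omega$, and the gain is $1+(H/(1-\epsilon)-1)/M\in[2,3]$. A payout whose label $u$ has $h$ wrong coordinates loses at least $2H\epsilon h/q$. A missing payout loses at least $M\ge2H\epsilon$. Extend the learner's payout labels to $u_1,\dots,u_n$ using a fixed vector. Then
\[
\Reg_T\ge\frac{2H\epsilon}q\sum_{l=1}^n\sum_{i=1}^q\mathbf 1\{u_{l,i}\ne\omega_i\}.
\]
By (\ref{eq:flip}), the histories under neighboring $\omega$ have divergence at most $2/49$, hence total variation distance at most $1/7$. For uniform $\omega$, each indicator therefore has expectation at least $3/7$. The average regret is at least
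\[
\tfrac67H\epsilon n=\tfrac3{28}Hq\sqrt n\ge\tfrac1{14}q\sqrt{MT}.
\]

(b) Take $q=1$, keep only the label $u=+1$, and let $\theta^\pm$ correspond to $\omega=\pm1$. Set $\epsilon=4\bar R/(nH)\le1/8$. Add a safe action $\star$, and start from the state $(\star,\dots,\star)$. Give this state the multiple of the first basis vector that yields natural parameter $1/2$, and so mean $2$. Its norm is less than $R$ because $1/2\le1-1/H$.

The $M-1$ rounds before a payout have mean $1$. Together with the payout, they total $2M+H\epsilon/(1-\epsilon)$ under $\theta^+$ and $2M-H\epsilon/(1+\epsilon)$ under $\theta^-$. These groups of $M$ rounds are disjoint, and all remaining rounds have mean at most $2$. Under $\theta^-$, it is thus optimal to play $\star$ throughout, and $\Reg_T\ge\frac89H\epsilon n'$. Under $\theta^+$, it is optimal to play $\star$ for $T-1-nM$ rounds and then collect $n$ payouts, and $\Reg_T\ge H\epsilon(n-n')$. Both gains lie in $[2,3]$.

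Suppose both expected regrets are at most $\bar R=nH\epsilon/4$. Then $\E_+[n'/n]\ge3/4$ and $\E_-[n'/n]\le9/32$, so the two histories have total variation distance at least $15/32$. Pinsker's inequality and (\ref{eq:flip}) give $\E_-[n']\ge1/(6\epsilon^2)$. Hence
\[
\E_-[\Reg_T]\ge\frac{4H}{27\epsilon}=\frac{nH^2}{27\bar R}\ge\frac{MT}{54\bar R}.\qedhere
\]
\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[From the proof of Theorem 3 in \citealp{liujia}]\label{lem:source}
With the inputs of Theorem~\ref{thm:finite}, there are deterministic quantities $D=\widetilde O(d^2)$ and $E=\widetilde O(d(M+1)\Delta_\mu+d^2\kappa v\rho^2\Delta_\mu)$ such that, with probability at least $1-\delta$,
\[
\Reg_T\le E+\Big(D\sum_{t=1}^Tv\mu'\big(\phi(s_t,a_t)^\top\theta^\star\big)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We use the notation of that paper, in which $\Gamma_1$, $\Gamma_2$, $\beta_1^2/(\kappa v)$ and $\beta_2^2/v$ are all $\widetilde O(d)$. Before it applies $\sum_tw_t\le TU_\mu$, the cited proof shows on its confidence event that $\Reg_T\le E+2\mathrm e\beta_2(\Gamma_2\sum_tw_t)^{1/2}$, where
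\[
E=\Big(3+\frac{\Gamma_1+\Gamma_2}{\log2}\Big)M\Delta_\mu+\frac{\Delta_\mu\Gamma_2}{\log2}+\Delta_\mu(1+2\rho^2\beta_1^2)\Gamma_1.
\]
Write $z_t=\phi(s_t,a_t)^\top\theta^\star$. On the same event, each weight $w_t$ is either zero or equals $\mu'(z)$ for some $z$ with $\rho|z-z_t|\le1$. Since $|(\log\mu')'|\le\rho$, we have $w_t\le\mathrm e\mu'(z_t)$. Take $D=4\mathrm e^3\beta_2^2\Gamma_2/v$.
\end{proof}

\begin{lemma}[Finitely many rounds suffice]\label{lem:batch}
If $f$ has dimension at most $d$ and entries in $[-B,B]$, then for all $\epsilon>0$ and $N\ge1$,
\[
G_N(f)\le c_d+\epsilon+\frac{2B}N\Big(1+\frac{2B}\epsilon\Big)^{d+1}.
\]
\end{lemma}

\begin{proof}
The rows of $f$ lie in a linear space of dimension at most $d+1$. By the volume bound, some set of $K\le(1+2B/\epsilon)^{d+1}$ rows is an $\epsilon$-net of the rows in the maximum norm. Let $f'$ be this subtable. Then $G_N(f)\le G_N(f')+\epsilon$, so it suffices to prove $G_N(f')\le G_{N'}(f')+2BK/N$ for every $N'$.

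The sample mean is sufficient for a Gaussian mean. One sample from $\cN(x,N)$ can therefore be split, without knowing $x$, into $N'$ independent samples from $\cN(x,NN')$. The average of $N$ such samples has law $\cN(x,N')$. Simulate an $N'$-round policy by keeping a queue of these samples for each arm, and pulling an arm only when its queue is empty and a sample is needed. If the simulated policy pulls arm $k$ a total of $n_k$ times, we pull it $\lceil n_kN/N'\rceil$ times. This makes at least $N$ pulls, and their cost exceeds that of the simulated policy by at most $2BK/N$. Stopping after $N$ pulls only lowers the cost.
\end{proof}

\begin{lemma}[Smoothed central limit theorem]\label{lem:clt}
Let $Y_1,\dots,Y_n$ and $\zeta\sim\cN(0,s^2)$ be independent, with $\E|Y_t-\E Y_t|^3\le\tau$. The law of $\zeta+\sum_tY_t$ is within $Cn\tau/s^3$, in total variation, of the Gaussian law with the same mean and variance. Here $C$ is universal.
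\end{lemma}

\begin{proof}
For a Borel set $J$, the function $x\mapsto\mathbb P(x+\zeta\in J)$ has third derivative bounded by $C/s^3$. Replace the $Y_t$, one at a time, by independent Gaussians with the same first two moments. These have third absolute central moments at most $2\tau$. By Taylor's theorem, each replacement changes the probability of $J$ by at most $C\tau/s^3$.
\end{proof}

\begin{lemma}[Simulating rewards from one Gaussian sample]\label{lem:lan}
Fix $z\in(-RS,RS)$ and $N>0$. Let $r\to\infty$ and $\eta\downarrow0$ with $r\eta^2\mu'(z)/v\to1/N$. There are Markov kernels such that, for each fixed $x\in\mathbb R$, the image of $\cN(x,N)$ is within $o(1)$ of $\nu_{z+\eta x}^{\otimes r}$ in total variation.
\end{lemma}

\begin{proof}
Let $Y\sim\nu_z^{\otimes r}$ and $Z_r=(N\eta/v)\sum_t(Y_t-\mu(z))$. By the central limit theorem, $Z_r$ converges in law to $\cN(0,N)$. Using the quantile coupling, construct $Y$ jointly with $Z\sim\cN(0,N)$ so that $Z_r-Z\to0$ in probability. The kernel is the conditional law of $Y$ given $Z$.

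The likelihood ratios of $\cN(x,N)$ to $\cN(0,N)$, and of $\nu_{z+\eta x}^{\otimes r}$ to $\nu_z^{\otimes r}$, are
\[
L=\exp\Big(\frac{xZ}N-\frac{x^2}{2N}\Big),\qquad L_r=\exp\Big(\frac{xZ_r}N-\frac{x^2}{2N}+o(1)\Big).
\]
Both have mean one, $L_r-L\to0$ in probability, and the law of $L$ is fixed. Hence $\E|L-L_r|=2\E(L-L_r)_+\to0$. Reweighting the joint law by $L$ makes $Y$ the output of the kernel on $\cN(x,N)$. Reweighting it by $L_r$ gives $Y\sim\nu_{z+\eta x}^{\otimes r}$. The two reweighted laws are at distance $\frac12\E|L-L_r|$.
\end{proof}

\begin{lemma}[Matrix realization]\label{lem:matrix}
Let $d\ge2$ and $M\ge1$. Let $\cA$ be finite, and let $\psi:\cA^M\to\mathbb R^d$ satisfy $\|\psi\|_2<R$. Then $\phi(s,a)=\psi(s)$ is the feature map of a matrix design.
\end{lemma}

\begin{proof}
Choose $\lambda\in(0,1)$ with $\|\psi\|_2\le\lambda R$. Identify the actions with distinct points of the unit ball whose first coordinate is $\lambda$, and set $A(s)=e_1\psi(s)^\top/\lambda$. Then $\|A(s)\|_{\rm op}\le R$ and $A(s)^\top a=\psi(s)$.
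\end{proof}

\end{document}
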